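# Adaptive Gradient Quantization with Private Codebooks: Dimension-Free Communication for Convex Data-Parallel SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient quantizers fit a codebook to the gradients seen in training, and all processors use it to maintain one model. A model in $\mathbb R^d$ that can be rebuilt from the messages costs $\Omega(d)$ bits in the worst case. We show that, on convex problems, processors with independent samples need not agree on the codebook or on the model.

Suppose the gradient noise is bounded by $\beta$, and its covariance is dominated by an unknown matrix with eigenvalues $\lambda_j$ and trace $\sigma^2\le\beta^2$. Let the top $k$ eigenvalues hold all but a $1/M$ fraction of the trace. With shared randomness and $T\ge Mk\beta^2/\sigma^2$ iterations, each of $M$ processors attains the rate of full-precision accelerated minibatch SGD while sending $\tilde O(kT)$ bits in expectation. This count does not depend on $d$.

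We also determine the limit of such methods for every spectrum. When noise dominates the error and $d\ge4T$, the best effective variance is, up to universal constants,
$$\frac{\sigma^2}{M}+\sum_j\min\Big\{\lambda_j,\frac{\beta^2}{T}\Big\}$$
at every total budget between that of our method and $d/300$ bits.

## 1 Introduction

Data-parallel SGD averages the gradients of $M$ processors and so divides their variance by $M$. Gradient quantization aims to keep this gain while removing most of the communication. Faghri et al. [1] observed that gradient statistics drift during training, and let the processors refit their quantization levels in parallel. With three bits per coordinate, their methods came close to the full-precision baseline, which they call SuperSGD. Their convergence theorems apply to arbitrary levels, so they leave open how much adaptation can save.

The algorithm in [1] requires processors that adapt in parallel to arrive at the same codebook. For a few scalar levels, agreement is cheap. The larger potential saving lies in the directions of the noise, which are often concentrated in a small subspace [17, 18]. A processor can learn these directions from its own gradients, but telling another processor even one of them takes order $d$ bits.

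In this paper, the codebooks are never reconciled. In Private Codebook Quantization (PCQ), each processor learns a few directions and quantizes its gradient along them. It publishes only a short fingerprint of each direction. Each processor keeps its own model, and the fingerprints tie the models together through linear constraints. These constraints average the noise and do not exclude the optimum, however badly the codebooks are aligned.

### 1.1 Summary of contributions

All results concern convex objectives and bounded noise. Shared randomness is allowed, and each processor outputs its own model.

- We prove variance and code-length bounds for PCQ that do not involve $d$. The variance bound depends on the spectrum of the noise met along the trajectory, so the noise distribution may change with the iterate.
- We obtain accelerated rates for smooth, nonsmooth and strongly convex objectives. The gradients and Hessians of the objective need no sparsity or low-rank structure.
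- We prove a lower bound for all interactive protocols that deliver at most $d/300$ bits to a processor, when $d\ge4T$. In the noise-dominated regime it matches the error of PCQ for every spectrum, with no logarithmic gap.

### 1.2 Related work

QSGD [2] and its adaptive variants [1] rebuild the model from the messages. For such decoders, Duchi et al. [4] proved that communication must grow with $d$. Acharya et al. [3] showed that adaptive gradient processing gives essentially no worst-case gain on the standard convex classes. In both settings the decoder has no gradients of its own. Davies et al. [9] and Mayekar et al. [10] use side information at the receiver to reduce the error, but their costs still scale with $d$. So do those of low-rank methods that exchange factors or bases [7, 8].

The closest results on communication sublinear in $d$ restrict the objective. Acharya et al. [5] treat $\ell_2$-bounded linear models by random projection, and $\ell_1$-bounded problems by sparsification, using serial protocols. Yue et al. [6] replace $d$ by a quantity governed by the trace of the Hessian. Neither gives sublinear communication for $f(w)=\frac12\|w-w^*\|^2$ with an arbitrary unit vector $w^*$. By Theorem 6(c), no method whose output is determined by the messages can do so. We know of no earlier dimension-free linear speedup for general convex objectives with independently sampled data.

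Our method uses several existing ideas. Coupling different models through linear maps appears in sheaf-constrained optimization [11] and multi-task learning [12]. The codebook rule combines online PCA [13] with Frequent Directions [14], and its analysis uses a determinant argument in the spirit of [15]. The fingerprints are Gaussian subspace embeddings [22], and the accelerated iteration is Lan's [16]. The new steps are the coupling of unshared codebooks, its variance analysis, and the matching lower bound.

## 2 Preliminaries: data-parallel SGD

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_j(\cdot)$ for singular values in decreasing order. The constants $c,C$ are universal.

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $w^*$ satisfying $\|w^*\|\le R$, and let $f^*=f(w^*)$. Each of $M\ge2$ processors can draw stochastic gradients $g(w)$ with mean $f'(w)\in\partial f(w)$. Every draw uses fresh randomness and is seen by one processor only. We assume, for all $v,w$,
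$$f(v)\le f(w)+\langle f'(w),v-w\rangle+\tfrac L2\|v-w\|^2+G\|v-w\|,\tag{A1}$$
$$\mathbb E\|g(w)-f'(w)\|^2\le\sigma^2,\qquad\|g(w)-f'(w)\|\le\beta\ \text{ a.s.},\tag{A2}$$
where $0<\sigma\le\beta$. Condition (A1) covers smooth functions, Lipschitz functions and their sums. Where stated, we also assume
$$\operatorname{Cov}g(w)\preceq\Sigma\quad\text{for all }w,\tag{A3}$$
where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $\sigma^2$. Its eigenvectors are unknown.

With $T$ iterations and full-precision communication, accelerated minibatch SGD has error [16]
$$O\Big(\frac{LR^2}{T^2}+R\sqrt{\frac{G^2+\sigma^2/M}{T}}\Big).\tag{1}$$
This is our SuperSGD benchmark.

A *protocol* lets each processor draw at most $2T$ gradients, use public and private coins, and exchange bits interactively. A processor's queries and output are functions of the coins, its own gradients and the bits it receives. Local arithmetic is exact.

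## 3 Adaptive quantization with private codebooks

Fix a target rank $k\ge1$, and set
$$h=\lceil\log_2(2M)\rceil,\qquad\kappa=kh,\qquad K=kh^2,\qquad N=MK,\qquad m=16N.$$
Processor $i$ holds an iterate $z^i$, an average $\bar w^i$ and a codebook $U_i$. The codebook is a matrix with at most $K$ orthonormal columns, called codewords. All processors also hold a common vector $y\in\mathbb R^{m+N}$.

> **Algorithm 1: PCQ.** Start with $z^i=\bar w^i=0$, $y=0$ and empty codebooks. Let $\alpha_t=\eta t$ and $\theta_t=2/(t+1)$. For $t=1,\dots,T$, each processor $i$ does the following.
>
> 1. Draw two gradients $g_t^i,\tilde g_t^i$ at $w_t^i=(1-\theta_t)\bar w^i+\theta_tz^i$.
> 2. Set $z^i\leftarrow z^i-\alpha_tg_t^i$ and run $\mathrm{SYNC}(\alpha_t\sigma/\sqrt K)$.
> 3. Set $\bar w^i\leftarrow(1-\theta_t)\bar w^i+\theta_tz^i$.
> 4. Run $\mathrm{ADAPT}$ on $x_t^i=(g_t^i-\tilde g_t^i)/\sqrt2$. Broadcast the fingerprint of the new codeword, if there is one. Run $\mathrm{SYNC}(R/\sqrt K)$.
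>
> Processor $i$ outputs $\bar w^i$.

The algorithm is symmetric, so the trajectories of all processors have the same law.

### 3.1 Fingerprints

Let $S$ be a public $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. When processor $i$ creates its $j$th codeword $u$, it rounds $Su$ to the nearest point $\hat u$ of $(mN)^{-1/2}\mathbb Z^m$. If the matrix of its rounded vectors would then have norm above 2, it uses $\hat u=0$ instead. It broadcasts $\hat u$.

The *fingerprint* of $u$ is $(\hat u,e_{ij})\in\mathbb R^{m+N}$, where the $e_{ij}$ form the standard basis of $\mathbb R^N$. We call the last $N$ coordinates *slack coordinates*. The fingerprints of processor $i$ are the columns of a public matrix $F_i$, and $\|F_i\|^2\le5$ always holds.

### 3.2 Synchronization

Regard $Z=(z^1,\dots,z^M,y)$ as a point of a Euclidean space $\mathcal H$ with
$$\|Z\|_{\mathcal H}^2=\frac1M\sum_i\|z^i\|^2+\|y\|^2.$$
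The current codebooks define the subspace
$$\mathcal V=\{Z:\ U_i^\top z^i=F_i^\top y\text{ for all }i\}.$$

In $\mathrm{SYNC}(\delta)$, processor $i$ computes $\rho^i=U_i^\top z^i-F_i^\top y$. It rounds each entry to a neighbouring point of $\delta\mathbb Z$, independently and without bias, and broadcasts the result $\hat\rho^i$. The processors then perform, in this order,
$$y\leftarrow y+\Big(MI+\sum_iF_iF_i^\top\Big)^{-1}\sum_iF_i\hat\rho^i,\qquad z^i\leftarrow z^i+U_i(F_i^\top y-U_i^\top z^i).\tag{2}$$

**Lemma 1.** *SYNC is equivalent to adding $U_i(\hat\rho^i-\rho^i)$ to each $z^i$ and then projecting orthogonally onto $\mathcal V$.*

*Proof.* The projection preserves the part of $z^i$ orthogonal to $U_i$. Its increment $v$ of $y$ therefore minimizes $\|v\|^2+\frac1M\sum_i\|\hat\rho^i-F_i^\top v\|^2$. Solving for $v$ and imposing the constraints gives (2). ∎

### 3.3 Adapting the codebook

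Each processor keeps a buffer matrix $B$, initially empty, and uses the thresholds
$$\ell_j=2^{j/\kappa}\,\frac{T\sigma^2}{\kappa M},\qquad j\ge0.$$
Suppose its codebook $U$ has $n$ columns. If $n=K$, ADAPT does nothing. Otherwise, on input $x$, it takes three steps.

1. Append $r=(I-UU^\top)x$ to $B$. Multiply $B$ on the right by an orthogonal matrix so that its columns $b_1,b_2,\dots$ are orthogonal and decreasing in norm.
2. If $\|b_1\|^2\ge\ell_{n+1}$, remove $b_1$ from $B$ and append $b_1/\|b_1\|$ to $U$.
3. If $B$ still has $4K$ columns, shrink each so that its squared norm drops by $\|b_{4K}\|^2$, and delete the last one.

The codebook and buffer occupy $O(Kd)$ numbers. Neither is transmitted.

## 4 Theoretical guarantees

Assumptions (A1) and (A2) hold throughout. The proofs are in the appendices. We first show that the constraints allow all processors to hold the same model, with a short vector $y$.

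**Theorem 1 (Feasibility).** *For each fixed $v\in\mathbb R^d$ there is a random $y_v$ with $\mathbb E\|y_v\|^2\le6\|v\|^2$ such that $(v,\dots,v,y_v)$ belongs to $\mathcal V$ throughout the run.*

Let $\Pi_t$ be the orthogonal projector onto $\mathcal V$ at the start of iteration $t$. By Lemma 1, step 2 is a projected gradient step with the gradients $g_t^i-U_i(\hat\rho^i-\rho^i)/\alpha_t$. Write these as $f'(w_t^i)+\zeta_t^i$, and let $\zeta_t=(\zeta_t^1,\dots,\zeta_t^M,0)$.

With $X=[x_1^1,\dots,x_T^1]$, define
$$\tau=\frac1T\,\mathbb E\sum_{j>k}s_j(X)^2,\qquad V=\frac{\sigma^2}M+\tau+\frac{k\beta^2}T.$$
Thus $\tau$ is the noise energy per iteration outside the best $k$-dimensional subspace in hindsight. Under (A3), comparison with the top eigenspace of $\Sigma$ gives $\tau\le\sum_{j>k}\lambda_j$.

**Theorem 2 (Variance bound).** *PCQ satisfies $\frac1T\sum_t\mathbb E\|\Pi_t\zeta_t\|_{\mathcal H}^2\le45V$.*

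We call a run *tuned* if
$$\eta=\min\Big\{\frac1{4L},\frac R{\nu T^{3/2}}\Big\}\quad\text{with}\quad\nu^2\ge G^2+45V.$$
Under (A3), such a $\nu$ can be chosen from a bound on $\sum_{j>k}\lambda_j$. Put $\Lambda=\log(2+(G+LR)/\sigma)$.

**Theorem 3 (Code-length bound).** *In a tuned run, each processor broadcasts*
$$O\big(TK\Lambda+MK^2\log(MK)\big)$$
*bits in expectation over all iterations, where $K=O(k\log^2M)$.*

**Theorem 4 (PCQ for convex optimization).** *In a tuned run, every processor satisfies*
$$\mathbb Ef(\bar w^i)-f^*\le\frac{32LR^2}{T^2}+\frac{12R\nu}{\sqrt T}.$$

Under (A3), let
$$k_M=\min\Big\{k:\sum_{j>k}\lambda_j\le\sigma^2/M\Big\}.$$
If $k=k_M$ and $T\ge Mk_M\beta^2/\sigma^2$, then $V\le3\sigma^2/M$. PCQ then attains the benchmark (1) with $\tilde O(k_MT)$ bits per processor. The hidden factors are polylogarithmic in $M$, $k_M$ and $(G+LR)/\sigma$.

**Theorem 5 (PCQ for strongly convex optimization).** *Assume (A3), let $f$ be $\mu$-strongly convex, and let $0<\epsilon\le\mu R^2/4$. Put $p=\lceil\log_2(\mu R^2/\epsilon)\rceil$. A restarted version of PCQ gives every processor expected error at most $\epsilon$ after*
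$$T=O\Big(p\sqrt{\frac L\mu}+\frac{G^2+\sigma^2/M+\sum_{j>k}\lambda_j}{\mu\epsilon}+\beta\sqrt{\frac k{\mu\epsilon}}\Big)$$
*iterations. Together, the processors broadcast $O(MTK\Lambda+p^2M^2K^2\log(MK))$ bits in expectation.*

The terms $\tau$ and $k\beta^2/T$ do not occur in (1). To see that they are unavoidable, define
$$\Psi_T=\sum_j\min\Big\{\lambda_j,\frac{\beta^2}T\Big\},\qquad V^*=\frac{\sigma^2}M+\Psi_T.$$
The quantity $\Psi_T$ is a spectral analogue of the missing mass [21]. It measures the variance that can lie in directions a processor has not yet seen.

**Theorem 6 (Lower bound).** *Fix the parameters in (A1)–(A3), including the eigenvalues. Let $d\ge4T$, and let $b$ be an integer with $1\le b\le d/300$. Consider any protocol in which processor 1 receives at most $b$ bits in expectation on every instance, and outputs $\hat w$. Put $V_b=V^*+\sum_{j>20b}\lambda_j$.*

*(a) On some instance,*
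$$\mathbb Ef(\hat w)-f^*\ge cR\min\{G+LR,\sqrt{V_b/T}\}.$$

*(b) For each $0<\mu\le L$, the error on some $\mu$-strongly convex instance is at least $c\min\{\mu R^2,V_b/(\mu T)\}$.*

*(c) If instead $\hat w$ is determined by the coins and a transcript of expected length at most $b$, then the error on some noiseless instance is at least $cR(G+LR)$.*

**Corollary 1 (Minimax rate below the model size).** *Assume (A3), $d\ge4T$, and the noise-dominated regime*
$$G+LR/T^{3/2}\le\sqrt{V^*}\le\sqrt T\,(G+LR).$$
*Let $K=k_Mh^2$. For every total expected budget $b$ with*
$$CM\big(TK\Lambda+MK^2\log(MK)\big)\le b\le d/300,$$
*the minimax error of a processor is $\Theta(R\sqrt{V^*/T})$, with universal constants.*

*Proof.* The lower bound is Theorem 6(a). For the upper bound, let $k$ be the smaller of $k_M$ and $\#\{j:\lambda_j>\beta^2/T\}$. Then $k\beta^2/T\le\Psi_T$ and $\sum_{j>k}\lambda_j\le\max\{\Psi_T,\sigma^2/M\}$. Hence $V\le2V^*$, and Theorems 3 and 4 apply with $\nu^2=G^2+90V^*$.

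If this gives $k=0$, then $\Psi_T=\sigma^2$. In that case keep the codebooks empty and send nothing. The variance is at most $\sigma^2\le V^*$, and the proof of Theorem 4 is unchanged. ∎

## 5 Examples

We work in the regime of Corollary 1 and call $\sigma^2/V^*$ the speedup. Linear speedup is possible exactly when $\Psi_T=O(\sigma^2/M)$.

**Power-law noise.** Let $\lambda_j=j^{-1-a}$ for a fixed $a>0$, and let $\beta=O(\sigma)$. Then $k_M=O(M^{1/a})$ and $\Psi_T=\Theta(T^{-a/(1+a)})$. The best speedup is
$$\Theta\big(\min\{M,\ T^{a/(1+a)}\}\big).$$
Once $T\gtrsim M^{1+1/a}$, PCQ achieves linear speedup with an average of $\tilde O(M^{1/a})$ bits per processor per iteration. By Theorem 6, linear speedup requires a processor to receive $\Omega(M^{1/a})$ bits in total.

**Isotropic noise.** If $\lambda_j=\sigma^2/d$, then $\Psi_T=\sigma^2$. No protocol with at most $d/300$ bits improves on a single processor by more than a constant factor.

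## 6 Conclusions

On convex problems with bounded and spectrally concentrated noise, processors that adapt their codebooks separately can match the SuperSGD rate with communication independent of the model size. When noise dominates and $d\ge4T$, the attainable speedup is determined by $\Psi_T$.

Two questions remain open. We have shown that the error of PCQ is optimal in this regime, but not that its bit count is. We also have no guarantee for nonconvex objectives, where the models may move to different basins.

## Broader impact

This work is theoretical, and we report no experiments. The word "private" means only that a codebook is not transmitted. We claim no privacy guarantee for the data.

## A Proof of Theorem 1 (feasibility)

We use the following estimate [19, Theorem II.13]. If $\Gamma$ is $m\times n$ with $n\le m$ and has independent $\mathcal N(0,1/m)$ entries, then
$$\Pr\Big(\max_j|s_j(\Gamma)-1|>\sqrt{n/m}+a\Big)\le2e^{-ma^2/2}.\tag{3}$$

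The codewords depend on $S$, so we first deal with this adaptivity. Apply Gram–Schmidt to all codewords in order of creation, breaking ties by processor index and skipping dependent vectors. This gives a matrix $Q$ with at most $N$ orthonormal columns.

Condition on all sources of randomness other than $S$. The algorithm accesses $S$ only through its products with codewords. Each new column $q$ of $Q$ is therefore determined by the images of the earlier columns, and it is orthogonal to those columns. Given those images, $Sq$ has law $\mathcal N(0,I/m)$. Thus $\Gamma=SQ$, padded to $N$ columns with independent Gaussian vectors, has independent $\mathcal N(0,1/m)$ entries.

By (3) with $a=1/4$, all singular values of $\Gamma$ lie in $[1/2,3/2]$ with probability at least $1-2e^{-N/2}$. Work on this event. Each rounding error has norm at most $1/(2\sqrt N)$, so the matrix of all rounding errors has norm at most $1/2$. Since $\|SU_i\|\le3/2$, no vector $\hat u$ is replaced by zero.

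Set $y_1=\Gamma(\Gamma^\top\Gamma)^{-1}Q^\top v$. Then $\|y_1\|\le2\|v\|$, and $\langle Su,y_1\rangle=\langle u,v\rangle$ for every codeword $u$. Give the slack coordinate of $u$ the value $\langle Su-\hat u,y_1\rangle$, and set unused slack coordinates to zero. The resulting slack vector $y_2$ has norm at most $\|v\|$. So $y_v=(y_1,y_2)$ satisfies every constraint, and $\|y_v\|^2\le5\|v\|^2$.

Off this event, take $y_1=0$ and give the slack coordinate of $u$ the value $\langle u,v\rangle$. The constraints hold again, and $\|y_v\|^2=\sum_i\|U_i^\top v\|^2\le M\|v\|^2$. As $N\ge4M$, we have $2Me^{-N/2}\le1$, and the theorem follows. ∎

## B Proof of Theorem 2 (variance bound)

### B.1 The energy missed by one codebook

Fix a processor and a realization of its inputs $X=[x_1,\dots,x_T]$. Note that $\|x_t\|^2\le2\beta^2$. Let $n$ be the final number of codewords, and put
$$\mathcal T=\sum_{j>k}s_j(X)^2,\qquad\mathcal A=\mathcal T+\frac{\|X\|_F^2+T\sigma^2}M.$$
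Call an iteration *active* if it starts with fewer than $K$ codewords. Let $r_t$ be the residual appended in such an iteration.

**Lemma 2.** *We have $\kappa\ell_n\le4\mathcal A$ and $\sum_{t\text{ active}}\|r_t\|^2\le17\mathcal A+4k\beta^2$.*

*Proof.* Let $u_j$ be the $j$th codeword, created at time $t_j$ from a buffer column of squared norm $\gamma_j\ge\ell_j$. We use two invariants.

First, whenever a call ends with $j$ codewords, $\|B\|^2<\ell_{j+1}$. If no column was removed in step 2, this is the threshold test. If one was removed, it follows by induction and interlacing, since $s_2([B,r])\le s_1(B)$. Because $u_j$ is orthogonal to the earlier codewords, this invariant gives
$$\gamma_j\le\ell_j+\langle u_j,x_{t_j}\rangle^2.\tag{4}$$

Second, there is a matrix $[c_1,\dots,c_j,C_B]$ with $T$ rows and norm at most one such that
$$B=(I-UU^\top)XC_B,\qquad Xc_l\in\sqrt{\gamma_l}\,u_l+\operatorname{span}(u_1,\dots,u_{l-1})\quad(l\le j).$$
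Appending $r_t$ to $B$ appends $e_t$ to $C_B$, and $e_t$ is orthogonal to all existing columns. Rotation, shrinking and deletion multiply $C_B$ on the right by a contraction. Creating a codeword turns one column of $C_B$ into $c_{j+1}$. The remaining buffer columns are orthogonal to that codeword, so the formula for $B$ persists.

*The last threshold.* If $n<\kappa$, then $\kappa\ell_n\le2T\sigma^2/M\le2\mathcal A$. Otherwise, consider $U^\top X[c_1,\dots,c_n]$, which is triangular with diagonal entries $\sqrt{\gamma_j}$. The singular values of its last $\kappa\times\kappa$ diagonal block are at most those of $X$. The squared diagonal entries of that block are at least $\ell_n/2$. Hence
$$(\ell_n/2)^\kappa\le\prod_{j\le\kappa}s_j(X)^2\le M^k(\mathcal A/\kappa)^\kappa.$$
The second step is the AM–GM inequality, applied after dividing the first $k$ factors by $M$. Since $M^{k/\kappa}\le2$, we get $\kappa\ell_n\le4\mathcal A$.

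*The residuals.* Let $D\succeq0$ be the total amount removed from $BB^\top$ by shrinking. At the end of the run,
$$\sum_{t\text{ active}}r_tr_t^\top=\sum_j\gamma_ju_ju_j^\top+BB^\top+D.\tag{5}$$
Let $P$ project onto a top $k$-dimensional left singular space of $X$, with $P=I$ if $k\ge d$. We bound the traces of the three terms in turn.

For the first term, $\sum_{j\le n}\ell_j\le\ell_n/(1-2^{-1/\kappa})\le2\kappa\ell_n\le8\mathcal A$. The $u_j$ are orthonormal and the times $t_j$ are distinct, so
$$\sum_j\langle u_j,x_{t_j}\rangle^2\le4\beta^2\sum_j\|Pu_j\|^2+2\sum_j\|(I-P)x_{t_j}\|^2\le4k\beta^2+2\mathcal T.$$
By (4), $\sum_j\gamma_j\le8\mathcal A+4k\beta^2+2\mathcal T$.

For the second term, the invariants give $s_j(B)^2\le\min\{\ell_{n+1},s_j(X)^2\}$. Since $\kappa\ge2k$, it follows that $\|B\|_F^2\le k\ell_{n+1}+\mathcal T\le4\mathcal A+\mathcal T$.

For the third term, each nontrivial shrinking step removes a multiple of a projector of rank $4K$. Thus $\|D\|\le\operatorname{tr}D/(4K)$. Let $P'$ project onto the sum of the ranges of $P$ and $U$. It has rank at most $2K$, and $(I-P')r_t=(I-P')x_t$. By (5),
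$$\operatorname{tr}D\le2K\|D\|+\sum_t\|(I-P')x_t\|^2\le\tfrac12\operatorname{tr}D+\mathcal T.$$
So $\operatorname{tr}D\le2\mathcal T$. Adding the three bounds and using $\mathcal T\le\mathcal A$ proves the lemma. ∎

### B.2 Averaging across unaligned codebooks

Fix an iteration and write $P_i^\perp=I-U_iU_i^\top$. For $Z\in\mathcal V$, the constraints give
$$\langle\zeta_t,Z\rangle_{\mathcal H}=\frac1M\sum_i\langle P_i^\perp\zeta_t^i,z^i\rangle+\Big\langle\frac1M\sum_iF_iU_i^\top\zeta_t^i,\ y\Big\rangle.$$
Taking the supremum over unit vectors $Z\in\mathcal V$ yields
$$\|\Pi_t\zeta_t\|_{\mathcal H}^2\le\frac1M\sum_i\|P_i^\perp\zeta_t^i\|^2+\Big\|\frac1M\sum_iF_iU_i^\top\zeta_t^i\Big\|^2.\tag{6}$$

Given $S$ and the past, the $\zeta_t^i$ are independent and centred. Unbiased rounding to a grid of width $\delta$ has variance at most $\delta^2/4$ per entry, so $\mathbb E\|\zeta_t^i\|^2\le5\sigma^2/4$. Since $\|F_i\|^2\le5$, the last term of (6) has expectation at most $25\sigma^2/(4M)$.

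The projector $P_i^\perp$ removes the rounding error, and $x_t^i$ is conditionally centred with the same covariance as $g_t^i$. In an active iteration, $\|P_i^\perp\zeta_t^i\|^2$ and $\|r_t\|^2$ therefore have the same conditional mean. The inactive iterations contribute at most $T\sigma^2\Pr(n=K)$ in total. On the event $n=K$, Lemma 2 gives $2T\sigma^2\le\kappa\ell_K\le4\mathcal A$. Therefore
$$\sum_t\mathbb E\|P_i^\perp\zeta_t^i\|^2\le19\,\mathbb E\mathcal A+4k\beta^2.$$
Finally, $\mathbb E\mathcal A\le T\tau+2T\sigma^2/M$. Substituting into (6) proves the theorem. ∎

## C Proofs of Theorems 4 and 3 (convergence and code length)

We first record that
$$\|f'(w)\|\le2G+2L\|w-w^*\|.\tag{7}$$
To see this, let $r=\|w-w^*\|$ and apply (A1) to a step of length $2r$ in the direction $-f'(w)$. Combining the result with $f(w)-f^*\le r\|f'(w)\|$ gives (7). If $r=0$, let the step length tend to zero instead. By (7) and (A2), all iterates of a finite run are bounded, so the expectations below exist.

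### C.1 Convergence

Let $Z^*=(w^*,\dots,w^*,y_{w^*})$ be given by Theorem 1, so that $\mathbb E\|Z^*\|_{\mathcal H}^2\le7R^2$. Let $Z_t$ be the state at the start of iteration $t$, and let $Z_t^+=Z_t+\Delta_t$ be the state after step 2. Define
$$A_t=\sum_{s\le t}\alpha_s,\qquad\mathbf f_t=(f'(w_t^1),\dots,f'(w_t^M),0),\qquad\mathcal E_t=\frac1M\sum_if(\bar w_t^i)-f^*,$$
where $\bar w_t^i$ is the average after step 3. In this subsection, inner products and norms are those of $\mathcal H$.

We have $\theta_t=\alpha_t/A_t$ and $\bar w_t^i-w_t^i=\theta_t\Delta_t^i$. Apply (A1) at $w_t^i$. Then use the fact that the linearization of $f$ at $w_t^i$ lies below $f$ at $\bar w_{t-1}^i$ and at $w^*$. Since $LA_t\theta_t^2/2\le L\eta\le1/4$, averaging over $i$ gives
$$A_t\mathcal E_t\le A_{t-1}\mathcal E_{t-1}+\alpha_t\langle\mathbf f_t,Z_t^+-Z^*\rangle+\tfrac14\|\Delta_t\|^2+G\alpha_t\|\Delta_t\|.$$

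The points $Z_t,Z_t^+,Z^*$ lie in the current $\mathcal V$, and $\Delta_t=-\alpha_t\Pi_t(\mathbf f_t+\zeta_t)$. Hence
$$\alpha_t\langle\mathbf f_t+\zeta_t,Z_t^+-Z^*\rangle=\tfrac12\|Z_t-Z^*\|^2-\tfrac12\|Z_t^+-Z^*\|^2-\tfrac12\|\Delta_t\|^2.$$
Also $|\langle\zeta_t,\Delta_t\rangle|\le\|\Pi_t\zeta_t\|\|\Delta_t\|$. Combining these relations and maximizing over $\|\Delta_t\|$, we obtain
$$\begin{aligned}A_t\mathcal E_t+\tfrac12\|Z_t^+-Z^*\|^2\le{}&A_{t-1}\mathcal E_{t-1}+\tfrac12\|Z_t-Z^*\|^2\\&-\alpha_t\langle\zeta_t,Z_t-Z^*\rangle+2\alpha_t^2\big(G^2+\|\Pi_t\zeta_t\|^2\big).\end{aligned}$$
The vector $y_{w^*}$ depends on the future of the run. It does not enter $\langle\zeta_t,Z_t-Z^*\rangle$, because the last block of $\zeta_t$ is zero. This inner product therefore has mean zero.

In step 4, only the entry of $\rho^i$ belonging to a new codeword can be nonzero. Its rounding error is conditionally centred, has variance at most $R^2/(4K)$, and perturbs only the block $z^i$. The subsequent projection cannot increase the distance to $Z^*$. There are at most $MK$ such errors, each with weight $1/M$. Over the whole run, step 4 thus adds at most $R^2/4$ to the expected squared distance.

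Summing over iterations and applying Theorem 2, we get, for all $t\le T$,
$$A_t\mathbb E\mathcal E_t+\tfrac12\mathbb E\|Z_t^+-Z^*\|^2\le4R^2+2\eta^2T^3\nu^2.\tag{8}$$
The same bound holds with $Z_{t+1}$ in place of $Z_t^+$. Since $A_T\ge\eta T^2/2$,
$$\mathbb E\mathcal E_T\le\frac{8R^2}{\eta T^2}+4\eta T\nu^2\le\frac{32LR^2}{T^2}+\frac{12R\nu}{\sqrt T}.$$
By symmetry, $\mathbb E\mathcal E_T$ is the expected error of each processor. This proves Theorem 4. ∎

### C.2 Code length

As in [2], we encode integers with a signed Elias code. By Jensen's inequality, a random vector $q\in\mathbb Z^n$ then costs $O(n\log(2+\mathbb E\|q\|^2/n))$ bits in expectation.

By (8), every $Z_t$ and $Z_t^+$ has mean squared distance at most $12R^2$ from $Z^*$. Symmetry and convexity give $\mathbb E\|w_t^i-w^*\|^2\le12R^2$. There are three kinds of message.

- *Step 2.* The integer vector has at most $K$ entries and mean squared norm at most $K\,\mathbb E\|g_t^i\|^2/\sigma^2+K/4$. By (7), it costs $O(K\Lambda)$ bits.
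- *Synchronization in step 4.* Since $Z^*$ satisfies the new constraint, the one possibly nonzero residual has square at most $(M+5)\|Z_t^+-Z^*\|_{\mathcal H}^2$. Including a flag for a new codeword, the message costs $O(K+\log(MK))=O(K)$ bits.
- *Fingerprints.* Each is an integer vector of length $m$ and squared norm at most $4mN$. A processor sends at most $K$ of them, at $O(N\log N)$ bits each.

Adding these costs proves Theorem 3. ∎

## D Proof of Theorem 5 (strong convexity)

After a restart, the processors begin at different points $w_0^i$. Suppose these are exchangeable and satisfy $\mathbb E\|w_0^i-w^*\|^2\le r^2$. We modify Algorithm 1 as follows, with fresh coins and with $r$ in place of $R$.

Choose a processor uniformly with public coins, and let $a$ be its starting point. Let $S'$ be a public $MN\times d$ matrix with independent $\mathcal N(0,1/(MN))$ entries. The chosen processor broadcasts a grid point $q$ with $\|q-S'a\|\le r/\sqrt M$. Processor $i$ computes
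$$a^i=w_0^i+S'^\top(q-S'w_0^i).$$
It starts from $z^i=\bar w^i=w_0^i$, with $y=0$ and an empty codebook, and applies SYNC to $z^i-a^i$. The constraints become $U_i^\top(z^i-a^i)=F_i^\top y$.

The run depends on $S'$ only through its products with the starting points and the codewords. These span at most $2N$ dimensions. As in Appendix A, given the starting points, the restriction of $S'$ to this span is a submatrix of an $MN\times2N$ Gaussian matrix $\Gamma'$. Integrating (3) shows that $\varepsilon=\|\Gamma'^\top\Gamma'-I\|$ has conditional second moment $O(1/M)$. Moreover,
$$\|U_i^\top(a^i-a)\|\le\varepsilon\|w_0^i-a\|+\sqrt{1+\varepsilon}\;r/\sqrt M.$$
It follows that $\mathbb E\sum_i\|U_i^\top(a^i-a)\|^2=O(r^2)$.

Apply the proof of Theorem 1 to $v=w^*-a$, conditionally on $S'$, $a$ and the starting points. Add $U_i^\top(a-a^i)$ to the slack coordinates of processor $i$. This gives a feasible point $(w^*,\dots,w^*,y^*)$ at mean squared distance $O(r^2)$ from the initial state.

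Appendices B and C now apply, with $\Pi_t$ the projector onto the linear part of the constraint set. A stage of $T'$ iterations has expected error
$$O\Big(\frac{Lr^2}{T'^2}+r\sqrt{\frac{G^2+\sigma^2/M+\sum_{j>k}\lambda_j}{T'}}+\frac{r\beta\sqrt k}{T'}\Big).$$
This is at most $\mu r^2/4$ if
$$T'=\Big\lceil C\Big(\sqrt{\frac L\mu}+\frac{G^2+\sigma^2/M+\sum_{j>k}\lambda_j}{\mu^2r^2}+\frac{\beta\sqrt k}{\mu r}\Big)\Big\rceil.$$
By strong convexity, the outputs then have mean squared distance at most $r^2/2$ from $w^*$. They are again exchangeable.

Run stages with $r^2=2^{-s}R^2$ for $s=0,\dots,p-1$. The final error is at most $\epsilon$. Summing the stage lengths gives the stated $T$, where $L\ge\mu$ absorbs the ceilings.

Each stage obeys the bit bound of Appendix C.2. Since $\mathbb E\|a\|^2\le4R^2$, the extra message $q$ costs $O(MN(p+\log M))$ bits. Summing over stages and processors completes the proof. ∎

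## E Proof of Theorem 6 (lower bound)

### E.1 Reduction to mean estimation

Let $Y$ be a random vector with mean $\theta\ne0$, with $\|Y\|\le\beta/2$ and $\operatorname{Cov}Y\preceq\operatorname{diag}(\lambda)$. Let $H$ be an orthogonal matrix and put $\mu=\|\theta\|/R$. Let $\psi(w)$ equal $\frac\mu2\|w\|^2$ for $\|w\|\le2R$, and $2\mu R(\|w\|-R)$ otherwise. Define
$$f(w)=\psi(w)-\langle H\theta,w\rangle,\qquad g(w)=\nabla\psi(w)-HY.$$
Conditions (A2) and (A3) hold, and $w^*=H\theta/\mu$ has norm $R$.

The function $\psi$ is $\mu$-smooth and $2\|\theta\|$-Lipschitz. So (A1) holds if $\|\theta\|\le LR$ or $4\|\theta\|\le G$, and one of these is true whenever $\|\theta\|\le(G+LR)/5$. We scale $Y$ down if necessary to ensure this.

The function $f$ is quadratic within distance $R$ of $w^*$, and convex, so
$$f(w)-f^*\ge\tfrac\mu2\min\{\|w-w^*\|,R\}^2.$$
Below we construct three priors on instances, each with a deterministic value of $\|\theta\|$, under which
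$$\mathbb E\min\{\|\hat w-w^*\|,R\}^2\ge\tfrac3{32}R^2.\tag{9}$$
Each therefore forces error at least $\frac3{64}R\|\theta\|$. The proofs of (9) are unaffected by scaling $Y$. Since $\psi$ is known, each oracle answer amounts to one independent sample of $HY$.

### E.2 The terms $\sigma^2/M$ and $\sum_{j>20b}\lambda_j$

Given weights $0\le\gamma_j\le\lambda_j$, not all zero, and an integer $n$, define the *sign prior* as follows. Draw independent uniform signs $\omega_j$. Given $\omega$, let $Y_j=\frac12\sqrt{\gamma_j}\,\chi_j$, where the $\chi_j$ are independent signs with means $\omega_j/(3\sqrt n)$. Then $\|Y\|\le\sigma/2\le\beta/2$ and
$$\|\theta\|^2=\frac{\sum_j\gamma_j}{36n}.$$

Bounding relative entropy by $\chi^2$-divergence shows that $n$ samples carry at most $1/9$ nats about each $\omega_j$. The signs remain independent given the samples. By Pinsker's inequality, for any observation $W$,
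$$\mathbb E\operatorname{Var}(\omega_j\mid W)\ge1-2I(\omega_j;W).\tag{10}$$

Take $H=I$. Projecting $\hat w$ onto the ball of radius $R$ gives an estimate within $2\min\{\|\hat w-w^*\|,R\}$ of $w^*$. So (9) follows if every estimator of $w^*$ has mean squared error at least $R^2/2$.

For the first prior, take $\gamma=\lambda$ and $n=2MT$. By (10), the mean squared error is at least $7R^2/9$ even when all samples are pooled. Here $\|\theta\|^2=\sigma^2/(72MT)$.

For the second prior, we may assume $\lambda_{20b}>0$. Take $\gamma_j=\min\{\lambda_j,\lambda_{20b}\}$ and $n=2T$. Let $\pi$ be the string received by processor 1. It has a prefix-free encoding of length $2|\pi|+1$, so its entropy is at most $3b\ln2$ nats.

Let $W_0$ consist of the coins and the samples of processor 1. Conditional independence of the signs gives $\sum_jI(\omega_j;\pi\mid W_0)\le3b\ln2$. Since $\sum_j\gamma_j\ge20b\lambda_{20b}$,
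$$2\sum_j\gamma_jI(\omega_j;W_0,\pi)\le\tfrac29\sum_j\gamma_j+6b\lambda_{20b}\ln2\le\tfrac12\sum_j\gamma_j.$$
Thus (9) holds, with $\|\theta\|^2\ge\sum_{j>20b}\lambda_j/(72T)$.

### E.3 The term $\Psi_T$

Let $E$ be the span of the $2T$ samples of $Y$ assigned to processor 1, and let $r=\operatorname{dist}(\theta,E)$.

**Lemma 3.** *Suppose $\mathbb Er^2\ge\|\theta\|^2/4$, and let $H$ be an independent uniformly random orthogonal matrix. Then (9) holds.*

*Proof.* Condition on $\theta$, the coins, and the samples of processor 1 both before and after rotation. The component of $w^*$ orthogonal to $HE$ is $(r/\mu)v$, where $v$ is uniform on the unit sphere of $(HE)^\perp$. This space has dimension at least $d/2$.

Under this conditioning, each received string determines one output. Fewer than $2^{16b+1}$ strings have length at most $16b$, and a longer string occurs with overall probability at most $1/16$.

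For $v$ uniform on the unit sphere of $\mathbb R^n$ and a fixed unit vector $e$, we have $\Pr(\langle v,e\rangle\ge1/2)\le\exp(-n/8)$ [20, Lemma 2.2]. Also $2^{16b+1}\exp(-d/16)\le1/16$, because $d\ge300b$. By a union bound, with probability at least $7/8$ the projection of $\hat w$ onto $(HE)^\perp$ is zero or makes an angle of at least $60^\circ$ with $v$.

On this event, $\|\hat w-w^*\|^2\ge\frac34r^2/\mu^2$. Since $r\le\|\theta\|=\mu R$, the left side of (9) is at least
$$\frac3{4\mu^2}\Big(\mathbb Er^2-\frac{\|\theta\|^2}8\Big)\ge\frac3{32}R^2.\qquad∎$$

Let $\lambda_j'=\min\{\lambda_j,\beta^2/T\}$. Write $\Psi_T=\Psi'+\Psi''$, where $\Psi'$ sums $\lambda'_j$ over $j\le8T$ and $\Psi''$ sums the rest. The third prior depends on which part is larger.

*Case $\Psi'\ge\Psi''$.* Draw $J$ uniformly from $\{1,\dots,8T\}$ and set $Y=\frac12\sqrt{T\lambda_J'}\,e_J$, with $Y=0$ if $J>d$. Then $\|Y\|\le\beta/2$ and $\mathbb EYY^\top\preceq\operatorname{diag}(\lambda)$. The mean satisfies $\|\theta\|^2=\Psi'/(256T)$. Processor 1 misses each index with probability at least $3/4$, so $\mathbb Er^2\ge\frac34\|\theta\|^2$.

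*Case $\Psi''>\Psi'$.* Use the sign prior with $n=2T$ and $\gamma_j=\lambda_j'\mathbf 1\{j>8T\}$. Then $\|\theta\|^2=\Psi''/(72T)$. Let $\Xi$ be the posterior covariance of $\theta$ given the unrotated samples of processor 1. It is diagonal, and $\mathbb E\operatorname{tr}\Xi\ge\frac79\|\theta\|^2$ by (10).

Since $8T\lambda'_{8T+1}\le\Psi'<\Psi''$, we have $2T\|\Xi\|\le\lambda'_{8T+1}/36\le\|\theta\|^2/4$. The space $E$ is determined by the samples and has dimension at most $2T$. Hence
$$\mathbb Er^2\ge\mathbb E\big[\operatorname{tr}\Xi-2T\|\Xi\|\big]\ge\|\theta\|^2/2.$$

In both cases Lemma 3 applies, and $\|\theta\|^2\ge\Psi_T/(512T)$.

### E.4 Completing the proof

One of the three priors has $\|\theta\|^2\ge cV_b/T$ before scaling. After scaling, $\|\theta\|\ge c\min\{G+LR,\sqrt{V_b/T}\}$. This proves (a).

For (b), use $\psi(w)=\frac\mu2\|w\|^2$ with the given $\mu$, and scale $Y$ so that $\|\theta\|\le\mu R$. The same arguments give (9) with $\|\theta\|/\mu$ in place of $R$. The error is therefore at least $\frac3{64}\|\theta\|^2/\mu$.

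For (c), take $Y=\theta$ deterministic with $\|\theta\|=(G+LR)/5$, and take $H$ uniformly random. The output depends only on the coins and the transcript, so the proof of Lemma 3 applies with $E=\{0\}$ and $r=\|\theta\|$. ∎
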